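# Demodulating Deep SIRENs: Polynomial-Time Recovery of Chaotic Random Networks of Polynomial Depth from High-Precision Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sinusoidal network (SIREN) can fill a frequency band that grows exponentially with depth, using a number of parameters that grows linearly. We show that, for random networks, this compression can be inverted efficiently. Consider a SIREN with scalar output, width $N$ in every layer, and any depth between $3$ and a fixed power of $N$. Its hidden weights are Gaussian with variance $\sigma^2/N$, where $\sigma^2>2$, and its biases are uniform. All parameters are stored with between $C\log N$ and polynomially many bits. We prove that, with high probability, polynomially many samples at fixed locations, each accurate to polynomially many bits, determine every parameter exactly up to the symmetries of the network. A deterministic algorithm finds the parameters in polynomial time, even for one-dimensional inputs. It continues the signal to a complex location where the last layer splits into separate frequency-modulated channels. After demodulating these once, it removes each remaining layer with only an additive loss in the number of accurate bits.

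## 1. Introduction

Implicit neural representations (INRs) store a signal in the weights of a network that maps coordinates to values. Yüce, Ortiz-Jiménez, Besbinar and Frossard [1] described them as structured dictionaries. Each layer creates harmonics of the input frequencies, and a few weights tie together the coefficients of a very large number of atoms. They compared this structure to sparsity, and the layers of a SIREN [2] to frequency modulation (FM).

Classical structured signal models come with decoders. A sum of a few sinusoids can be computed from a few samples by Prony's method [3], and so can many signals with a finite rate of innovation [4]. The cost depends on the number of degrees of freedom and not on the bandwidth. The dictionary perspective therefore raises two questions:

1. *Can a deep INR be acquired with a number of measured bits that is polynomial in its size?*
2. *Can its weights be computed from these measurements without paying exponentially for depth?*

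Counting parameters answers neither. A small number of exact real samples determines a member of an analytic family [5], but that argument gives no bound on the precision and no algorithm. Rigorous recovery algorithms typically treat a few layers [9, 10] or have an exponent that grows with depth [14]. Moreover, very deep random networks are known to defeat statistical query algorithms in several models [17, 18].

We answer both questions positively for random, finite-precision SIRENs in the chaotic regime, where the spectrum does expand exponentially. Our contributions are:

- We prove that such networks can be recovered exactly in polynomial time from high-precision samples, for depths up to any fixed power of the width.
- We show how to separate all neurons of the last layer from a single output, without knowing any lower layer.
- We show that each hidden layer can then be removed with an additive loss of precision.
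- We bound the growth of these networks in the complex plane, polynomially in their size. This makes the required analytic continuation affordable.

## 2. Sinusoidal Representations

A SIREN of width $N$ with $L$ sinusoidal layers computes, for $\boldsymbol r\in\mathbb R^D$,

$$
h^{(1)}=\Omega\boldsymbol r+b^{(1)},\qquad z^{(\ell)}=\sin h^{(\ell)},\qquad h^{(\ell+1)}=W^{(\ell+1)}z^{(\ell)}+b^{(\ell+1)},\qquad f=a^\top z^{(L)}.
$$

Here $\Omega\in\mathbb R^{N\times D}$ holds the mapping frequencies, $W^{(\ell)}\in\mathbb R^{N\times N}$ for $2\le\ell\le L$, and $a\in\mathbb R^N$.

**Symmetries.** The function does not change if we permute the neurons of a layer. Nor does it change if we replace a preactivation $h$ by $\pm h+\pi k$, with $k\in\mathbb Z$, and adjust the sign of its outgoing weights. Parameters related by these operations are called *equivalent*.

**Random networks.** Put $q=2^{-B}$. A *random $B$-bit SIREN of gain $\sigma$* has the following independent parameters.

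- The entries of $\Omega$, $W^{(\ell)}$ and $a$ are centred Gaussians of variances $\sigma^2$, $\sigma^2/N$ and $1/N$, rounded to the nearest multiple of $q$.
- The biases are uniform on the multiples of $\pi q$ in $[0,2\pi)$.

On average, a layer multiplies small squared distances by $\sigma^2/2$. Thus $\sigma^2>2$ is the chaotic regime in the sense of [16].

## 3. Recovery of Deep SIRENs

**Theorem 1.** *Fix $\sigma>\sqrt2$ and $\kappa\ge1$. There is a constant $C=C(\sigma,\kappa)$ with the following property. Suppose that*

$$N\ge C,\qquad 3\le L\le N^\kappa,\qquad D\le N^\kappa,\qquad C\log N\le B\le N^\kappa .$$

*There are a set $\mathcal X$ of at most $N^C$ points on the coordinate axes of $[0,N^C]^D$, independent of the weights, and a deterministic algorithm using at most $N^C$ bit operations, such that the following holds with probability at least $1-1/N$ over a random $B$-bit SIREN $f$ of gain $\sigma$.*

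*Given $N,L,D,B$ and any approximations of $f$ on $\mathcal X$ with errors at most $2^{-N^C}$, the algorithm returns parameters equivalent to those of $f$.*

*Proof.* See Appendix A.5. ∎

The returned network equals $f$ on all of $\mathbb R^D$. Within this model, the reconstruction has no aliasing at any resolution. Rescaling the input turns the sampling region into the unit cube and multiplies $\Omega$ by a polynomial factor, which plays the role of $\omega_0$ in [2].

The recovered signals vary on an exponentially fine scale.

**Proposition 1.** *Under the assumptions of Theorem 1 with $D=1$, there are $\lambda>1$ and $c>0$, depending only on $\sigma$, such that $\mathbb E f(x)^2\le1$ and*

$$\mathbb E|f(x)-f(x')|^2\ge c\qquad\text{whenever }\lambda^{-L}\le|x-x'|\le1 .$$

*Proof.* See Appendix A.5. ∎

When $L=N$, for instance, a uniform grid fine enough to resolve the signal has exponentially many points. Theorem 1 uses polynomially many, grouped in very short windows.

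The assumptions limit the scope of the result. It concerns random networks, and it uses both the finite precision of the weights and the much higher precision of the samples. The boundary value $\sigma^2=2$, which matches the variance of the standard SIREN initialization, is not covered. The exponent $C$ is large, and we do not propose the algorithm for practical use.

## 4. Decoding as Demodulation

A SIREN is an entire function, so accurate samples let us evaluate it at complex coordinates. Away from the real axis, one term of $\sum_m a_m\sin h_m^{(L)}$ usually dominates exponentially, and a logarithm reveals its preactivation. This operation divides the number of accurate bits by a polynomial factor. Repeating it through $L$ layers would therefore cost exponentially in $L$. Our decoder avoids the repetition.

### 4.1. Separating the last layer

We first obtain all $N$ preactivations of the last layer together. The following example shows the mechanism.

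**Example.** Let $f(x)=\sum_m a_m\sin(w_m\sin x+b_m)$. For real $x$, the instantaneous frequencies $w_m\cos x$ lie in a fixed band. On the line $x=\pi/2+iy$, however,

$$f=\sum_m a_m\sin(w_m\cosh y+b_m).$$

Every term keeps its amplitude, while the instantaneous frequencies $w_m\sinh y$ move apart. If the $|w_m|$ are distinct and nonzero, band-pass filters separate the terms for large $y$.

A deep network has $N$ features in place of $\sin x$. We show that, near one of polynomially many centres, a single neuron of layer $L-1$ becomes much larger than all the others. Where that neuron is real and changes rapidly, the network behaves as in the example. The decoder certifies such a location by counting $N$ separate bands.

### 4.2. Removing the hidden layers

We now have samples of a whole vector $W\sin h+b$. At a suitable complex point, the $N$ entries of $\sin h$ have widely different magnitudes. Exact Gaussian elimination exposes them one at a time, and we estimate each at moderate precision.

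These estimates serve only to determine $W$ and $b$, by regression and rounding. We then discard them and apply the exact inverse of the layer to the *original* samples. The preceding layer is thus known at almost the same precision, and the losses add up over the depth.

## 5. Related Work

Fefferman [6] used analytic continuation to prove that generic deep $\tanh$ networks are determined by their outputs, and Vlačić and Bölcskei [7] developed that approach further. Our use of complex coordinates follows this idea. Identifiability from finitely many samples is studied in [5, 8]. These works do not give polynomial-time decoders.

For ReLU networks, Chen, Klivans and Meka [9] learn one hidden layer from queries. Daniely and Granot [10] recover three-layer networks under general position and width assumptions. Cryptanalytic attacks [11, 12] reach deeper ReLU networks by locating their kinks, with analyses that rely in part on heuristic assumptions. For smooth activations, Fiedler et al. [13] give a recovery pipeline with guarantees for some of its stages. Tang et al. [14] recover a class of deep polynomial networks on $\mathbb R^d$, with a sample bound containing the factor $d^{L^2+O(L)}$. We know of no published recovery guarantee for deep sinusoidal networks whose cost is polynomial in depth.

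The expansion of distances in random networks was described by Poole et al. [16]. Das et al. [17] and Agarwal et al. [18] connect large depth with hardness for statistical queries. Daniely, Srebro and Vardi [19] approximate random networks of fixed depth. Song, Zadik and Bruna [15] learn a single periodic neuron by lattice reduction when the noise is exponentially small, and prove hardness at inverse-polynomial noise under lattice assumptions. Theorem 1 also belongs to the regime of exponentially small noise, and it uses chosen sample locations, so it is consistent with these lower bounds.

The FM analogy comes from [1]. Our analytic tools are classical: rational interpolation [20], whose instability is of the kind quantified in [21], Gaussian-windowed sinc filters [22], and Hopf's boundary point argument.

## 6. Conclusion

We have shown that the structured dictionary of a random, finite-precision SIREN in the chaotic regime has a polynomial-time decoder at polynomial depth, given high-precision samples. In one dimension, the decoder works for every $B$-bit network satisfying the deterministic conditions (G1)–(G5) of Appendix A.3. Whether trained networks satisfy these conditions remains open. So do the cases of gain $\sigma^2\le2$, unrounded weights, and inverse-polynomial noise.

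# Appendix

## A. Deferred Proofs

### A.1. Conventions

We take $D=1$ until the last step and write $W^{(1)}=\Omega$. The norm $\|v\|$ is the root mean square of the moduli of the entries of $v$. The complex coordinate is $\zeta$, and $\partial=d/d\zeta$. Given a real centre $x$, let $\mathbb D(r)$ be the closed disc of radius $r$ about $x$, and put $z^{(0)}=\zeta-x$.

Throughout, $N$ is sufficiently large, and $q$ is smaller than every fixed negative power of $N$ that we need. This is permitted because finitely many exponents occur and none depends on $B$. We omit integer roundings of large parameters.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Such events survive polynomial union bounds. Standard Gaussian norm and tail bounds give, w.o.p.,

$$\|W^{(\ell)}v\|\le3\sigma\|v\|\ \text{ for all }v,\ell,\qquad \|\Omega\|_\infty\le N,\qquad\text{all other weights lie in }[-1,1].\tag{1}$$

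We use three further standard facts; see [23] for the last two.

- **(F1)** A weight lies in a given interval of length $s$ with probability $O(\sqrt N(s+q))$.
- **(F2)** The average of $N$ independent copies of $X\ge0$ is below $\mathbb EX-s$ with probability at most $\exp(-Ns^2/(2\mathbb EX^2))$.
- **(F3)** Suppose that $m$ jointly Gaussian centred variables have standard deviations at most $s$, and their pairwise differences have standard deviations at least $cs$. Then their maximum exceeds $c's\sqrt{\log m}$ with probability at least $1-m^{-c'}$, where $c'>0$ depends only on $c$. This combines Sudakov's inequality with Gaussian concentration.

Put $\delta=2^{-N^{\kappa+2}}$. For an integer $1/\varepsilon$, define the net

$$\mathcal N_x(\varepsilon)=\{x+\delta(1+\varepsilon)^m e^{2\pi i\varepsilon m'}:\ m,m'\in\mathbb Z_{\ge0}\}\cap\mathbb D(2^N).$$

It has $O(N^{\kappa+2}\varepsilon^{-2})$ points.

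### A.2. Preliminary lemmas

**Lemma 1 (extrapolation).** *Let $1/\Lambda\le\eta\le1$. Let $F$ be entire, with $|F|\le E$ on $\mathbb D((1+\eta)r)$. Suppose $F$ is known within $\varepsilon$ at $n$ points of $\mathbb D(r)$ with mutual distances at least $4re^{-\Lambda}$. An explicit linear formula in these data gives $F$ on $\mathbb D(r)$ with error at most*

$$2\Lambda\big(Ee^{-n/(32\Lambda^2)}+n\varepsilon e^{n\Lambda}\big).$$

*Proof.* Rescale the larger disc to the unit disc. The smaller has radius $1-\eta'$ with $\eta'\ge1/(2\Lambda)$. For the nodes $\zeta_j$, put $\phi_j(\zeta)=(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$ and $P=\prod_j\phi_j$. The residue theorem gives

$$F(\zeta)-\sum_j\frac{F(\zeta_j)P(\zeta)}{P'(\zeta_j)(\zeta-\zeta_j)}=\frac{P(\zeta)}{2\pi i}\oint_{|s|=1}\frac{F(s)\,ds}{P(s)(s-\zeta)}.$$

On the smaller disc, $1-|\phi_j|^2\ge\eta'^2/4$. The right side is therefore at most $Ee^{-n\eta'^2/8}/\eta'$. Also $|P(\zeta)/(\zeta-\zeta_j)|\le1/\eta'$ and $|P'(\zeta_j)|\ge e^{-n\Lambda}$, which bounds the effect of the data errors. ∎

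For $G\ge1$, $K>0$ and $\mu\in\mathbb R$, define

$$\Phi_{\mu,K}F(y)=\int_{-1}^1F(y+s)\,e^{-i\mu s-Gs^2}\,\frac{\sin Ks}{\pi s}\,ds .$$

**Lemma 2 (band-pass filter).** *Let $F(y)=A(y)e^{i\nu y}$, where $\nu$ is real and $A$ is holomorphic with $|A|\le E$ on $|y|\le4$. If $\big||\nu-\mu|-K\big|\ge G$, then for $y\in[-1,1]$,*

$$\Phi_{\mu,K}F(y)=\mathbf 1_{\{|\nu-\mu|<K\}}F(y)+O(Ee^{-G/4}).$$

*Proof.* Indent the path below $0$ and expand the sine. This gives $e^{i\nu y}$ times the difference of two integrals

$$\frac1{2\pi i}\int A(y+s)e^{-Gs^2+i\omega s}\frac{ds}s,\qquad \omega=\nu-\mu\pm K,\quad|\omega|\ge G.$$

Move each path to the other three sides of a rectangle of height $\operatorname{sign}(\omega)/2$. The exponential is at most $e^{-3G/4}$ on the vertical sides and $e^{G/4-|\omega|/2}\le e^{-G/4}$ on the horizontal side. The pole contributes $A(y)$ exactly when $\omega>0$. ∎

**Lemma 3 (a real point with large derivative).** *Let $F$ be entire, $F(x)$ real, $0<\eta\le1$ and $|\zeta_0-x|=r$. There is $\zeta_1\in\mathbb D((1+\eta)r)$ with $F(\zeta_1)$ real and*

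$$r|F'(\zeta_1)|\ge\eta\,|\operatorname{Im}F(\zeta_0)|/16 .$$

*Proof.* Rescale $\mathbb D((1+\eta)r)$ to the unit disc, and assume $Y=\operatorname{Im}F(\zeta_0)>0$. Let $\phi(s)=(s+\zeta_0)/(1+\bar\zeta_0s)$ and $U=\operatorname{Im}F\circ\phi$. Then $U(0)=Y$ and $U(-\zeta_0)=0$.

Let $s_1$ be a zero of $U$ nearest to $0$. Harnack's inequality gives $U(ts_1)\ge Y(1-t)/(1+t)$ for $0\le t<1$. Hence $|\nabla U(s_1)|\ge Y/2$. Since $|\phi'|\le4/\eta$, the point $\zeta_1=\phi(s_1)$ has the required property after scaling back. ∎

### A.3. Random SIRENs at complex coordinates

Fix $1<\lambda<\sigma/\sqrt2$. For points $\zeta,\zeta'$, write

$$y_k=\|\operatorname{Im}z^{(k)}(\zeta)\|,\qquad d_k=\|\operatorname{Re}z^{(k)}(\zeta)-\operatorname{Re}z^{(k)}(\zeta')\|.$$

In particular, $y_0=|\operatorname{Im}\zeta|$ and $d_0=|\operatorname{Re}(\zeta-\zeta')|$.

**Lemma 4 (one layer).** *There are $c,d_*\in(0,1)$, depending only on $\sigma$ and $\lambda$, with the following property. Let $\zeta,\zeta'$ be determined by the layers below $k$. Conditionally on those layers, w.o.p.:*

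*(a) $y_k\ge\lambda y_{k-1}$ and $y_k\ge c\sinh y_{k-1}$.*

*(b) $y_{k-1}\le\|\operatorname{Im}h^{(k)}(\zeta)\|_\infty\le y_{k-1}\log^{2/3}N$.*

*(c) If $d_{k-1}\le q^{-1/2}$, then $d_k\ge\min(\lambda d_{k-1},d_*)$.*

*(d) If $d_*\le d_{k-1}\le q^{-1/2}$ and $y_{k-1}\le\log^{1/4}N$, then*
$$\|\operatorname{Im}z^{(k)}(\zeta)-\operatorname{Im}z^{(k)}(\zeta')\|^2\ge cy_k^2-1.$$

*Proof.* The neurons of layer $k$ are conditionally independent and identically distributed. Write the two preactivations of one neuron as $\alpha+i\beta$ and $\alpha'+i\beta'$. Put $\Delta=\alpha-\alpha'$, $y=y_{k-1}$ and $d=d_{k-1}$.

Up to rounding errors $O(Nqy)$ and $O(Nqd)$, the pair $(\beta,\Delta)$ is centred Gaussian with standard deviations $\sigma y$ and $\sigma d$. Given the weights, the squared sine of $\alpha$ or $\alpha'$, shifted by any angle that depends only on the weights, has mean $1/2$ over the bias.

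(a) The imaginary part of the output is $\cos\alpha\sinh\beta$. Apply (F2) to $\beta^2\cos^2\alpha$, whose mean is $(\sigma^2/2+o(1))y^2$. For the second inequality, w.o.p. a constant fraction of the neurons have $|\beta|\ge y$ and $|\cos\alpha|\ge1/2$.

(b) The same observation gives the lower bound, and the Gaussian tail gives the upper bound.

(c) The real parts of the outputs differ by $\operatorname{Im}(e^{i\alpha'}\xi)$, where $\xi=e^{i\Delta}\cosh\beta-\cosh\beta'$. Projection onto the unit disc is a contraction, so $|\xi|\ge|e^{i\Delta}-1|$. The squared difference is thus at least

$$|e^{i\Delta}-1|^2\sin^2(\alpha'+\arg\xi).$$

This variable has mean $1-e^{-\sigma^2d^2/2}+o(\min(d,1)^2)$ and second moment $O(\min(d,1)^4)$. Choose $\lambda_1\in(\lambda,\sigma/\sqrt2)$, and then $d_*$ so that $1-e^{-\sigma^2d^2/2}\ge\lambda_1^2d^2$ for $d\le d_*$. Now apply (F2).

(d) The imaginary parts differ by $\operatorname{Re}(e^{i\alpha'}\xi)$, where now $\xi=e^{i\Delta}\sinh\beta-\sinh\beta'$. The squared difference is at least $\sin^2\!\Delta\,\sinh^2\!\beta\,\cos^2(\alpha'+\arg\xi)$.

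Here $\sinh^2\beta\le N^{o(1)}$ w.o.p., and its second moment is at most $N^{o(1)}$. Truncation and Hoeffding's inequality show that, w.o.p., $y_k^2=\frac12\mathbb E\sinh^2\beta+o(1)$ and the squared distance is at least $\frac12\mathbb E[\sin^2\!\Delta\sinh^2\!\beta]-o(1)$. Rounding changes these expectations by $o(1)$.

Weighting a Gaussian law by $e^{\pm2\beta}$ shifts $\Delta$ and preserves its variance. With $c_1=(1-e^{-2\sigma^2d_*^2})/2$, this gives

$$\mathbb E[\sin^2\!\Delta\sinh^2\!\beta]\ge\tfrac12(c_1\mathbb E\cosh2\beta-1)\ge c_1\mathbb E\sinh^2\beta-\tfrac12 .\qquad∎$$

Let $\rho_\ell$ be the largest radius such that $\|\operatorname{Im}h^{(\ell)}\|_\infty\le\log^2N$ on $\mathbb D(\rho_\ell)$. Call the centre $x$ *$C$-regular at layer $\ell$* if

$$2^{-N^{\kappa+1}}\le\rho_\ell\le N,\qquad \rho_\ell\|\partial h^{(\ell)}\|_\infty\le N^C\ \text{ on }\mathbb D(\rho_\ell).$$

This property depends only on the first $\ell$ layers. It implies that $h^{(\ell)}$ varies by $o(q)$ on $\mathbb D(\delta)$.

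**Lemma 5 (regularity).** *For every fixed $p$ there is $C\ge1$ such that any fixed real centre is $C$-regular at all layers with probability at least $1-N^{-p}$.*

*Proof.* *Step 1: linearization.* Let $\theta_k$ be $h^{(k)}(x)$ rounded down to the bias grid, modulo $2\pi$. Given all weights and the earlier biases, $\theta_k$ is uniform. Hence the $\theta_k$ are independent of each other and of the weights. Put

$$A_k=\operatorname{diag}(\cos\theta_k)W^{(k)},\qquad v_k=A_k\cdots A_1,\qquad g_k=\|v_k\|,\qquad v_0=g_0=1.$$

By (F2) and (1), w.o.p. $\lambda g_{k-1}\le g_k\le3\sigma g_{k-1}$ for all $k$. We claim that, for a suitable $C_1$, with probability at least $1-N^{-p-1}$,

$$\|A_k\cdots A_{m+1}\|_{\rm op}\le N^{C_1}g_k/g_m\qquad(1\le m\le k\le L).\tag{2}$$

For $m<k$, write the product as $JW^{(m+1)}$. The pair $(J,v_m)$ is independent of $W^{(m+1)}$. Let $e$ be a top right singular vector of $J$, of Euclidean length one. Then

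$$g_k\ge N^{-1/2}\|J\|_{\rm op}\,|e^\top W^{(m+1)}v_m|.$$

Up to an error $O(N^{3/2}qg_m)$, the scalar $e^\top W^{(m+1)}v_m$ is Gaussian with standard deviation $\sigma g_m$. Its modulus is at least $N^{-p-2\kappa-2}g_m$, except with probability $O(N^{-p-2\kappa-2})$. A union bound and (1) prove (2).

Put $u_m=z^{(m)}(\zeta)-z^{(m)}(x)$ and $r_k=N^{-C_2}/g_k$. For large $C_2$ we claim that

$$\|u_m-v_m(\zeta-x)\|\le\tfrac12g_m|\zeta-x|\qquad(m\le k,\ \zeta\in\mathbb D(r_k)).\tag{3}$$

Suppose this holds for indices below $m$. For $j\le m$ we then have $\|u_{j-1}\|\le2N^{-C_2}$. Taylor's formula gives $u_j=A_ju_{j-1}+E_j$, with

$$\|E_j\|=O(q+N^{1/2-C_2})\,g_j|\zeta-x|.$$

Now $u_m-v_m(\zeta-x)=\sum_{j\le m}A_m\cdots A_{j+1}E_j$. By (2), its norm is $O(LN^{C_1}(q+N^{1/2-C_2}))\,g_m|\zeta-x|$. This proves (3) by induction.

*Step 2: the last $O(\log N)$ layers.* Choose $j=O(\log N)$ with $\lambda^{j-1}N^{-C_2}/8>\log^2N$. Fix $\ell$. If $\ell>j$, put $k=\ell-j$ and $r=r_k$. Otherwise put $k=0$ and $r=N$. In both cases $r$ is determined by the first $k$ layers, and $r\|\partial z^{(k)}\|\le N$ on $\mathbb D(r/2)$, by (3) and Cauchy's estimate when $k\ge1$.

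At $x+ir/4$ we have $y_k\ge N^{-C_2}/8$ if $k\ge1$, and $y_0=N/4$ if $k=0$. Lemma 4(a,b) shows that w.o.p. $\|\operatorname{Im}h^{(\ell)}\|_\infty>\log^2N$ there. Thus $\rho_\ell<r/4\le N$.

Fix $C$ with $N^C\ge N^3(3\sigma e)^j$. Apply Lemma 4, for layers $k+1,\dots,\ell$, at every point of the square grid of mesh $N^{-C-1}r$ centred at $x$ in $\mathbb D(r/2)$.

At a grid point $\zeta\in\mathbb D(\rho_\ell)$, part (b) gives $y_{\ell-1}\le\log^2N$. If $\ell-2\ge k$, part (a) gives $y_{\ell-2}=O(\log\log N)$ and geometric decay at lower indices down to $k$. In every case,

$$\sum_{k<m<\ell}\|\operatorname{Im}h^{(m)}(\zeta)\|_\infty=O(\log^{2/3}N\,\log\log N)\le\log N.$$

Use $|\cos w|\le e^{|\operatorname{Im}w|}$ and the chain rule. By induction on $m=k+1,\dots,\ell$, within distance $N^{-C}r$ of $\zeta$ we have

$$r\|\partial h^{(m)}\|_\infty\le N^{3/2}(3\sigma)^je^{\log N+j}\le N^C,\qquad\|h^{(m)}-h^{(m)}(\zeta)\|_\infty\le1.$$

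These neighbourhoods cover $\mathbb D(\rho_\ell)$, which gives the derivative bound. Taking $\zeta=x$ gives $\rho_\ell\ge N^{-C}r\ge N^{-C-C_2}(3\sigma)^{-L}\ge2^{-N^{\kappa+1}}$. ∎

Write $X_\ell(r)=\max_{\mathbb D(r)}\|z^{(\ell)}\|_\infty$.

**Lemma 6 (controlled growth).** *Let $x$ be $C$-regular at layer $\ell$, or let $\ell=0$. Put $\eta=N^{-3C}$, and suppose $X=X_\ell(r)\le N^{(\log N)/2}$. Then:*

*(a) $X_\ell((1+\eta)^4r)\le9\max(1,X)$, and $r<\rho_\ell$ if $\ell\ge1$.*

*(b) If $X\ge20$, one of any $1/\eta$ equally spaced points on $|\zeta-x|=r$ satisfies $\|\operatorname{Im}z^{(\ell)}\|_\infty\ge\eta X$.*

*Proof.* The case $\ell=0$ is immediate. Otherwise, $\sinh|\operatorname{Im}w|\le|\sin w|\le e^{|\operatorname{Im}w|}$ shows that $\|\operatorname{Im}h^{(\ell)}\|_\infty\le\log(3\max(1,X))$ on $\mathbb D(r)$. Enlarging the radius by the factor $1+N^{-C}$ increases this bound by at most $1$, as long as the radius stays below $\rho_\ell$. The result is less than $\log^2N$, so $\rho_\ell$ is not reached. This proves (a), with $1+N^{-C}$ in place of $(1+\eta)^4$.

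For (b), it follows that $X_\ell(r/(1+N^{-C}))\ge X/9$. The vector $z^{(\ell)}(x)$ is real and bounded by one. By the Borel–Carathéodory inequality, some point on the circle of radius $r$ has

$$\|\operatorname{Im}z^{(\ell)}\|_\infty\ge\tfrac12N^{-C}(X/9-1)\ge N^{-C}X/40.$$

Moving to the nearest of the given points changes $z^{(\ell)}$ by $O(\eta N^CX)$. ∎

The next lemma provides the location needed in Section 4.1.

**Lemma 7 (a dominant neuron).** *There is $m=m(\sigma,\kappa)$ with the following property. Put $M=N^m$ and $x_j=4Nj$ for $1\le j\le M$. For every fixed positive power $T$ of $N$, with probability $1-O(N^{-\kappa-2})$, some disc centred at some $x_j$ satisfies*

$$\max|z_1^{(L-1)}|\ge T^2,\qquad\max|z_t^{(L-1)}|\le T^{1/100}\quad(t\ge2),$$

*where the maxima are over that disc.*

*Proof.* By Lemma 5 and Markov's inequality, with probability $1-O(N^{-\kappa-2})$ at least half of the centres are $C_*$-regular at layer $L-2$. Here $C_*$ does not depend on $m$. Keep only these centres.

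Let $Y=A\sqrt{\log N}$, with a constant $A$ chosen below. Let $R_j$ be the least radius about $x_j$ at which $\max\|\operatorname{Im}z^{(L-2)}\|$ reaches $Y$. Lemma 6 and continuity give $R_j\le N$ and $X_{L-2}(R_j)\le N^{3C_*+1}$. Hence

$$R_j\|\partial z^{(L-2)}\|_\infty\le2N^{4C_*+1}\quad\text{on this disc.}\tag{4}$$

The disc therefore contains a point $\zeta_j$ of the deterministic net $\mathcal N_{x_j}(N^{-4C_*-3})$ with $Y/2\le\|\operatorname{Im}z^{(L-2)}(\zeta_j)\|\le Y$.

Apply Lemma 4 to all pairs of points in these nets, and consider $\zeta_j,\zeta_{j'}$ with $j\ne j'$. At both points, part (a) gives $y_k=O(\log\log N)$ for $k\le L-3$. Part (b) then gives $\|z^{(k)}\|_\infty\le N$ for $1\le k\le L-3$. Also $2N\le d_0\le5NM$. Parts (c) and (d) now yield $d_{L-3}\ge d_*$ and

$$\|\operatorname{Im}z^{(L-2)}(\zeta_j)-\operatorname{Im}z^{(L-2)}(\zeta_{j'})\|\ge c_2Y,$$

where $c_2$ depends only on $\sigma$.

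Condition on the first $L-2$ layers and reveal the first row of $W^{(L-1)}$. For large $m$, (F3) gives, with probability $1-O(N^{-\kappa-2})$, an index $j$ with

$$|\operatorname{Im}h_1^{(L-1)}(\zeta_j)|\ge c_3A\sqrt m\,\log N.$$

This index is independent of the other rows. By (4), a set of $N^{O(C_*)}$ points in its disc approximates all values of $z^{(L-2)}$ there within $N^{-2}$. A Gaussian union bound gives, with the same probability,

$$|\operatorname{Im}h_t^{(L-1)}|\le C_3A\log N\quad\text{on that disc, for all }t\ge2.$$

Neither $c_3$ nor $C_3$ depends on $m$ or $A$. Choose $m$ large enough that also $c_3\sqrt m\ge300C_3$. Given $T$, choose $A$ so that $C_3A\log N=(\log T)/100$. The conclusion follows. ∎

**The good event.** Fix $M$ from Lemma 7. Take $C_0$ from Lemma 5 with $p=m+\kappa+2$, and put $\eta=N^{-3C_0}$. Let $\Lambda\ge\max(1/\eta,N^{\kappa+3})$ be a sufficiently large fixed power of $N$.

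A real vector $v$ *separates* a matrix with rows $w_t$ if the $2N+1$ numbers $0,\pm\langle w_t,v\rangle$ have mutual distances at least $\|v\|_\infty/\Lambda$.

For each centre and each $\ell$, let $r^\flat$ be the least radius with $X_{\ell-1}(r^\flat)=\Lambda^4$. If $\ell=1$ or the centre is regular at layer $\ell-1$, Lemma 6(b) and continuity give points $\xi_1,\dots,\xi_{9N^2}\in\mathbb D(r^\flat)$ with

$$\|\operatorname{Im}z^{(\ell-1)}(\xi_k)\|_\infty=k\Lambda^2.$$

Choose them using only the layers below $\ell$. We require the following conditions.

- **(G1)** The bounds (1) hold, all weights are nonzero, and $W^{(2)},\dots,W^{(L)}$ are invertible. Moreover, $|\cos h_t^{(\ell)}(x_j)|\ge q$ for all $t,\ell,j$.
- **(G2)** Every centre is $C_0$-regular at every layer.
- **(G3)** Each $W^{(\ell)}$ is separated by $\operatorname{Im}z^{(\ell-1)}(\zeta)$ for all $\zeta\in\bigcup_j\mathcal N_{x_j}(\eta)$. At each centre, it is also separated by the differences $\operatorname{Im}(z^{(\ell-1)}(\xi_k)-z^{(\ell-1)}(\xi_{k'}))$. The first coordinate vector separates $W^{(L)}$.
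- **(G4)** The conclusion of Lemma 7 holds for $T=\Lambda^{400}$.
- **(G5)** We have $|f(\zeta)|\ge q\|z^{(L)}(\zeta)\|_\infty$ for all $\zeta\in\bigcup_j\mathcal N_{x_j}(\Lambda^{-500})$.

These conditions hold together with probability $1-O(N^{-\kappa-2})$. Indeed, each vector in (G3) is independent of its matrix. By (F1), it fails to separate with probability $O(N^{5/2}(1/\Lambda+q))$. The number of these vectors is polynomial and independent of $\Lambda$, so a large $\Lambda$ suffices.

For (G5), condition on everything except the output weight of a largest entry of $z^{(L)}(\zeta)$, and use (F1). For invertibility, reveal the rows in order and apply (F1) to a linear form vanishing on the preceding rows. These failures, together with the remaining ones in (G1), have probability at most $N^{O(1)}q+N^{-\omega(1)}$. The lower bound on $B$ is chosen last.

### A.4. The decoder

From now on, assume (G1)–(G5). About each centre $x$ we sample at the points $x+k\delta/\Lambda^{406}$, for $1\le k\le\Lambda^{406}$. Their spacing satisfies the hypothesis of Lemma 1 for every radius at most $2^N$.

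An *observation of layer $\ell$* is a function $H=Vz^{(\ell)}+b$ of one of two kinds. For $\ell=L$, it is $f$. For $\ell<L$, the matrix $V$ is a signed row permutation of $W^{(\ell+1)}$, and $b\in\pi q\mathbb Z^N$ satisfies $\|b\|_\infty\le N+2$.

**Lemma 8 (scan).** *Let $T\in\{\Lambda^{30},\Lambda^{400}\}$. Suppose an observation $H$ of layer $\ell$ is known within $e^{-T\Lambda^8}$ at the samples about one centre. In polynomial time we can find a radius $r\ge\rho_\ell$ and a point $\zeta_*$ on its circle such that:*

*(a) On $\mathbb D((1+\eta)^3r)$, we have $\|z^{(\ell-1)}\|_\infty\le36T\Lambda^2$ and $\|h^{(\ell)}-h^{(\ell)}(x)\|_\infty\le T\Lambda^3/2$.*

*(b) We can evaluate $H$ on $\mathbb D((1+\eta)^2r)$ within $e^{-T}$.*

*(c) We have $\|\operatorname{Im}z^{(\ell-1)}(\zeta_*)\|_\infty\ge T/\Lambda$, and the numbers $0,|\operatorname{Im}h_1^{(\ell)}(\zeta_*)|,\dots,|\operatorname{Im}h_N^{(\ell)}(\zeta_*)|$ have mutual distances at least $T/\Lambda^2$.*

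*Proof.* Visit the circles of radii $r_k=\delta(1+\eta)^k$ in order. Extrapolate $H$ to their points in $\mathcal N_x(\eta)$. Stop at the first point $\zeta_*$ where a computed coordinate has modulus at least $e^T$.

We claim that $X_{\ell-1}(r_{k+3})\le36T\Lambda^2$ whenever circle $k$ is visited. This holds for $k=0$ by Lemma 6(a). Whenever it holds, (1) gives (a) and $\|H\|_\infty\le e^{T\Lambda^3}$ on $\mathbb D(r_{k+3})$. Lemma 1 with $n=T\Lambda^6$ then gives (b).

Suppose that $X_{\ell-1}(r_k)>4T\Lambda^2$. By Lemma 6(b) and (G3), at some net point of this circle the numbers $0,|\operatorname{Im}h_t^{(\ell)}|$ are $4T$ apart. The entries of $V$ have moduli in $[q,1]$. One term therefore dominates, $\|H\|_\infty\ge e^{3T}$, and the scan stops. Thus passing circle $k$ implies $X_{\ell-1}(r_k)\le4T\Lambda^2$, and Lemma 6(a) propagates the claim.

The claim bounds the radius by $\max(N,36T\Lambda^2)$, so the scan stops after polynomially many steps. At $\zeta_*$ we have $\|\operatorname{Im}h^{(\ell)}\|_\infty\ge T/2$. This gives $r\ge\rho_\ell$, and (c) follows from (1) and (G3). ∎

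By Cauchy's estimates, on $\mathbb D((1+\eta)^2r)$,

$$r\|\partial h^{(\ell)}\|_\infty\le T\Lambda^4,\qquad r^2\|\partial^2h^{(\ell)}\|_\infty\le T\Lambda^5.\tag{5}$$

**Lemma 9 (demodulation).** *In the setting of Lemma 8, let $u=ce^{\pm ih_t^{(\ell)}}/(2i)$, with $c$ real and nonzero. Suppose $u$ is known with relative error $e^{-P}$, where $\Lambda^6\le P\le T$, on a segment of length $r/T^2$ in $\mathbb D((1+\eta)^2r)$.*

*Then we can compute $\pm z_t^{(\ell)}$ at all real samples about the centre, with one common sign, within $e^{-P/\Lambda^5}$. We also obtain $|c|$ with that relative error.*

*Proof.* Let $\zeta_0$ be an endpoint of the segment, and put $F=\pm i(h_t^{(\ell)}-h_t^{(\ell)}(\zeta_0))$. By (5), $F=o(1)$ on the segment. There it equals the principal logarithm of $u/u(\zeta_0)$, so it is known within $O(e^{-P})$.

Apply Lemma 1 with $E=T\Lambda^3$ and $n=P/\Lambda^2$. It gives $F$ at the real samples within $e^{-P/(64\Lambda^4)}$, and hence $u=u(\zeta_0)e^F$ with comparable relative error. On the real axis, $2|u|=|c|$ and $\operatorname{Re}u/|u|=\pm\sin h_t^{(\ell)}$. ∎

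**Lemma 10 (conditioning).** *At every centre and layer, and for all real $c_0,\dots,c_N$, the function $F=c_0+\sum_tc_tz_t^{(\ell)}$ has modulus at least $e^{-\Lambda^{10}}\|c\|_\infty$ at one of the first $\Lambda^8$ samples.*

*Proof.* Normalize $\|c\|_\infty=1$. Expand $F$ into a constant and $2N$ exponentials. Consider any two nonzero terms. By (G3), the logarithm of the ratio of their moduli takes values at least $\Lambda$ apart at the points $\xi_k$. It therefore lies in $(-\Lambda/2,\Lambda/2)$ for at most one $k$.

There are fewer than $9N^2$ pairs. At some $\xi_k$, the largest term thus exceeds every other by the factor $e^{\Lambda/2}$. That term has modulus at least $1/2$, so $|F(\xi_k)|\ge1/4$.

On $\mathbb D((1+\eta)r^\flat)$ we have $|F|\le e^{\Lambda^5}$. If the conclusion failed, Lemma 1 with $n=\Lambda^8$ and zero data would give $|F(\xi_k)|=o(1)$. ∎

**Lemma 11 (the last layer).** *From all samples of $f$, known within $e^{-\Lambda^{408}}$, we can find in polynomial time a centre and a signed permutation of $z^{(L)}$ at its samples, with error at most $e^{-\Lambda^{40}}$. We also obtain the corresponding output weights exactly.*

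*Proof.* Write $h=h^{(L)}$. Run Lemma 8 at each centre with $T=\Lambda^{400}$, and put $G=\Lambda^{50}$. Consider all pairs

$$\zeta,\zeta'\in\mathcal N_x(\Lambda^{-500})\cap\mathbb D((1+\eta)^{3/2}r),\qquad \tfrac12r\Lambda^{-300}\le|\zeta'-\zeta|\le2r\Lambda^{-300}.$$

Put $F(y)=f(\zeta+(\zeta'-\zeta)y)$. Using computed values, *accept* a pair if both of the following hold.

1. We have $|f(\zeta)|,|f(\zeta')|\le e^{\Lambda^6}$.
2. There are $N$ integers $\mu_k\in[20G,\Lambda^{110}]$, at mutual distances at least $20G$, with $|\Phi_{\mu_k,2G}F(0)|\ge e^{-G/10}$.

The second condition is checked greedily.

*Every accepted pair yields the layer.* By (G5) and the first condition, $|\operatorname{Im}h_t|\le2\Lambda^6$ at both points. By (5),

$$h_t(\zeta+(\zeta'-\zeta)y)=h_t(\zeta)+(h_t(\zeta')-h_t(\zeta))y+o(1)\qquad(|y|\le4).$$

Put $\nu_t=\operatorname{Re}(h_t(\zeta')-h_t(\zeta))$. Each of the $2N$ exponential terms of $F$ then has the form $A(y)e^{\pm i\nu_ty}$, with

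$$e^{-\Lambda^7}\le|A(y)|\le e^{\Lambda^7}\qquad(|y|\le4).\tag{6}$$

Whenever Lemma 2 applies to all terms, their total error, including the evaluation error, is at most $e^{-G/5}$. The second condition thus forces a frequency $\pm\nu_t$ within $3G$ of each $\mu_k$.

At most $N$ frequencies are positive. Hence each $\mu_k$ has exactly one such frequency, each neuron occurs once, and all other frequencies are at least $17G$ from $\mu_k$. By Lemma 2 and (6), $\Phi_{\mu_k,5G}F$ gives the corresponding term on $[-1,1]$, with relative error less than $e^{-\Lambda^{45}}$.

Lemma 9 now gives the features within $e^{-\Lambda^{40}}$. On the real axis, either exponential term of neuron $t$ has real part $a_t\sin(h_t)/2$. The computed feature is therefore $\operatorname{sign}(a_t)\sin h_t$, and rounding gives its output weight $|a_t|$.

*Some pair is accepted.* Take the centre in (G4). Its disc contains a point where $|z_1^{(L-1)}|\ge T^2$. By Lemma 8(a), that disc contains $\mathbb D((1+\eta)^3r)$. On the latter disc, all other features of layer $L-1$ are therefore bounded by $\Lambda^4$.

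By Lemma 8(c), $|\operatorname{Im}z_1^{(L-1)}(\zeta_*)|\ge T/\Lambda$. Lemma 3 gives $\zeta_1\in\mathbb D((1+\eta)r)$ where $z_1^{(L-1)}$ is real and $r|\partial z_1^{(L-1)}|\ge T/\Lambda^3$. Choose $\tau$ with $|\tau|=r\Lambda^{-300}$ such that $\mu=\tau\,\partial z_1^{(L-1)}(\zeta_1)$ is positive. Then $\mu\ge\Lambda^{97}$. The bounds on the features and Cauchy's estimates give

$$|\operatorname{Im}h_t(\zeta_1)|\le N\Lambda^4,\qquad h_t(\zeta_1+\tau)-h_t(\zeta_1)=W^{(L)}_{t1}\mu+o(1).$$

Replace $\zeta_1$ and $\zeta_1+\tau$ by their nearest net points. They move by $O(r\Lambda^{-500})$, so $h$ changes by $o(1)$. The resulting pair satisfies the first condition.

By (G3), the numbers $0,\pm\nu_t$ are at least $\Lambda^{95}$ apart. By (5), their moduli are less than $\Lambda^{105}$. Lemma 2 and (6) show that the integers nearest to the $|\nu_t|$ satisfy the second condition. ∎

**Lemma 12 (a hidden layer).** *Let $\ell<L$. Suppose an observation $H=Vz^{(\ell)}+b$ is known within $e^{-\Lambda^{38}}$ at the samples about one centre. In polynomial time we can compute $b$ exactly, and $V$ exactly up to a signed permutation of its columns.*

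*Proof.* Run Lemma 8 with $T=\Lambda^{30}$. Number the neurons by decreasing $|\operatorname{Im}h_t^{(\ell)}(\zeta_*)|$. Consecutive values differ by at least $\Lambda^{28}$, and the last is at least $\Lambda^{28}$. By (5), these values change by $o(1)$ on a segment of length $r/T^2$ starting at $\zeta_*$.

We perform Gaussian elimination on the coordinates of $H$. Before step $t$, we hold $N-t+1$ explicitly known rational combinations of these coordinates, each of the form

$$c_0+\sum_{s\ge t}c_s\sin h_s^{(\ell)}.$$

The coefficients $c_s$ form an invertible Schur complement of $V$. The minors of the integer matrix $2^BV$ have moduli at most $(N2^B)^N\le e^{\Lambda/4}$. By Cramer's rule, every nonzero $c_s$ has modulus in $[e^{-\Lambda},e^\Lambda]$. The constant $c_0$ and the coefficients expressing these functions in terms of $H$ have moduli at most $e^\Lambda$.

Choose as pivot the function with the largest computed modulus at $\zeta_*$. The gaps imply that its coefficient $c_t$ is nonzero. The ratio of any other function to the pivot, computed at $\zeta_*$, is within $e^{-\Lambda^{27}}$ of the ratio of their coefficients $c_t$. This last ratio is a fraction with numerator and denominator at most $e^\Lambda$ in modulus, so continued fractions recover it exactly. Subtracting these multiples of the pivot completes step $t$.

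On the segment, the pivot equals one exponential term of $c_t\sin h_t^{(\ell)}$, with relative error at most $e^{-\Lambda^{27}}$. Lemma 9 gives $\pm z_t^{(\ell)}$ at the real samples within $e^{-\Lambda^{22}}$.

After $N$ steps, regress each coordinate of $H$ on these features and a constant, using the first $\Lambda^8$ samples. By Lemma 10, the least-squares coefficients have errors at most $e^{-\Lambda^{21}}=o(q)$. Round the weights to $q\mathbb Z$ and the biases to $\pi q\mathbb Z$. ∎

### A.5. Main proofs

**Proof of Theorem 1.** First let $D=1$, and assume (G1)–(G5). Apply Lemma 11 and keep the centre it returns.

Suppose we know a signed permutation $\tilde z^{(\ell)}$ of $z^{(\ell)}$ at its samples. By (G1) and (G2), each $\cos h_t^{(\ell)}$ has constant sign and modulus at least $q/2$ on the sampling interval. The principal arcsine therefore gives

$$\tilde h^{(\ell)}=\arcsin\tilde z^{(\ell)}=\Pi_\ell h^{(\ell)}+\pi k_\ell,$$

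with one signed permutation matrix $\Pi_\ell$ and one integer vector $k_\ell$ for the whole interval. The errors grow by a factor $O(1/q)$.

If $\ell\ge2$, the right side is an observation of layer $\ell-1$. Its bias obeys the required bound because $\|\tilde h^{(\ell)}\|_\infty\le\pi/2$ on the interval. Lemma 12 returns the exact $\tilde W^{(\ell)}$ and $\tilde b^{(\ell)}$ in

$$\tilde h^{(\ell)}=\tilde W^{(\ell)}\tilde z^{(\ell-1)}+\tilde b^{(\ell)},$$

for some signed permutation $\tilde z^{(\ell-1)}$ of $z^{(\ell-1)}$. Solve this equation for $\tilde z^{(\ell-1)}$, using the stored samples of $\tilde h^{(\ell)}$.

By Cramer's rule, the arcsine and the matrix inversion together increase the errors by a factor at most $e^\Lambda$. At every layer the errors are therefore at most

$$\exp(-\Lambda^{40}+L\Lambda)\le\exp(-\Lambda^{38}),$$

so Lemma 12 remains applicable. Finally, $\tilde h^{(1)}$ is affine. Two samples and rounding determine its slopes and biases exactly. The resulting parameters are equivalent to the original ones.

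All searches range over polynomially many objects, and all numbers need polynomially many bits. The filters are applied to the rational interpolant from Lemma 1, whose poles lie outside $|y|\le4$. Their integrals can thus be evaluated to the required accuracy with polynomially many Taylor terms. The running time is polynomial, and we halt at this bound if the good event fails.

For general $D$, run the algorithm on each coordinate axis. Each restriction has the law of a one-dimensional network, so all runs succeed with probability $1-O(DN^{-\kappa-2})=1-O(N^{-2})$.

Except with probability $O(N^2q)$, the $2N$ numbers $\pm b_t^{(1)}$ are distinct modulo $\pi$. The biases returned by a run then identify its first-layer neurons, and their signs, with those of the first run. This aligns all columns of $\Omega$. We take the remaining parameters from the first run. ∎

**Proof of Proposition 1.** Apply Lemma 4(c) to the real points $x,x'$. Since $d_0\ge\lambda^{-L}$ and all $d_k\le2$, we have $d_L\ge d_*$ w.o.p. The output weights are independent and centred, with variance $(1+o(1))/N$. Hence

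$$\mathbb E|f(x)-f(x')|^2=(1+o(1))\,\mathbb Ed_L^2\ge d_*^2/2 .$$

Averaging over the last biases gives $\mathbb Ef(x)^2=1/2+o(1)$. ∎
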